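# Local Minima of InfoNCE Encode the Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive representations are known to determine the Bayesian posterior when the critic reproduces the log density ratio of two views. The critic used in practice generally cannot do this: it compares unit vectors in $\mathbb R^d$ from one encoder, at temperature $\tau$, over $N$ candidates. We show that it does not have to. Take any prior and any augmentation whose views have no atoms and share at most $I\ge1$ nats. If the temperature is not too low, every local minimum of InfoNCE that is no worse than a constant encoder determines every bounded posterior expectation to mean error $O(\varepsilon)$, where
$$\varepsilon^2=\frac{I}{\min\{1/\tau,\ \sqrt{Id},\ \log N\}}.$$
The expectation is read out by softmax attention. We assume no realisability, redundancy, smoothness or finite-dimensional posterior. A toy model shows that this rate is optimal in all four parameters, for any decoder. We also prove a computational form of sufficiency for encoders of bounded size.

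## 1 Introduction

Multiview self-supervised learning (SSL) trains an encoder to recognise inputs that come from the same latent variable $\theta$. When a view does not determine $\theta$, the most a representation can hold about it is the posterior. De Llanza Varona, Singh and Buckley proposed that this is what InfoNCE learns. They argue that an encoder which makes the Donsker–Varadhan bound tight is a sufficient statistic.

They leave two problems open. Their argument needs a finite-dimensional posterior and a sufficiently expressive encoder, and they suspect that SSL matters most when neither is available. They also ask how to extract uncertainty without knowing the data-generating process.

Tightness is a serious restriction. With a shared encoder the logits form a positive semidefinite kernel of bounded rank and size, while a log density ratio need have none of these properties. Training may also stop at a local minimum.

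We replace tightness by a stability argument. Any information about $\theta$ that an encoder has missed is positively correlated across views, and so gives a direction of negative curvature for the loss. Only the temperature, the dimension and the batch size can cancel that curvature, and we determine how much each can cancel. In particular, accuracy $\varepsilon$ is reached with $d\asymp I/\varepsilon^4$ and $1/\tau\asymp\log N\asymp I/\varepsilon^2$, however complicated the latent space and likelihood are.

### 1.1 Related work

**SSL and inversion.** Zimmermann et al. (2021) and von Kügelgen et al. (2021) recover latent variables from invertible observations. Kirchhof et al. (2023) recover posteriors in a von Mises–Fisher model, using a probabilistic loss. We assume no generative form and leave the loss unchanged.

**Approximate sufficiency.** The closest quantitative results are those of Oko et al. (2025) and Lin & Mei (2025). They control sufficiency for the other view by the excess loss over the unrestricted critic, which includes an approximation error. The downstream bounds of Lin & Mei also pay for the effect of augmentation on the label, much as Tosh et al. (2021) pay for a lack of redundancy. Li et al. (2026) bound the approximation error for two encoders, with rates that depend on the spectrum or smoothness of the log density ratio. None of these quantities appears in our bound.

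**Operators and readouts.** Positivity of the two-view operator underlies the spectral theory of HaoChen et al. (2021) and Johnson et al. (2023). Luthra et al. (2026) show that a whitened objective linearly retains the part of a task's posterior lying in a leading eigenspace. Our readout is nonlinear and covers all tasks. It is a relative of the weighted nearest-neighbour rule of Wu et al. (2018) and of the softmax kernels studied by Whiteley (2026).

**Borrowed ideas.** Averaging a Hessian over tangent directions of spheres comes from the analysis of low-rank semidefinite programs (Mei et al., 2017). Differentiating entropic transport in its parameter is studied by Conforti & Tamanini (2021). Our count of exceptional network sizes follows Błasiok et al. (2024). Our toy model develops the observation of Chen et al. (2021) that shared random bits suppress other features.

## 2 Background

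### 2.1 Sufficiency

Let $\theta\sim\pi$, and let the views $X,X'$ be independent draws from $l(\cdot\mid\theta)$. All spaces are standard Borel, and $\mu$ is the law of $X$. For $T=t(X)$ define
$$\Delta(t)=\sup_{|f|\le1}\ \mathbb E\,\big|\,\mathbb E[f(\theta)\mid X]-\mathbb E[f(\theta)\mid T]\,\big| .$$
This vanishes exactly when $T$ and $X$ give the same posterior, that is, when $T$ is sufficient under $\pi$.

### 2.2 The SSL objective

Fix $d,N\ge2$ and write $\beta=1/\tau$. An encoder is a measurable map $t$ into the unit sphere of $\mathbb R^d$. A batch consists of two views $X_0,X_1$ of one latent and independent negatives $X_2,\dots,X_N\sim\mu$. Put $T_j=t(X_j)$ and
$$c(y,y')=\beta(1-y\cdot y')=\tfrac\beta2|y-y'|^2,\qquad c_j=c(T_0,T_j),\qquad w_j=\frac{e^{-c_j}}{\sum_{k=1}^Ne^{-c_k}} .$$
The InfoNCE loss (van den Oord et al., 2018) with cosine similarity, shifted by $\log N$, is
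$$L(t)=\mathbb E[c_1-\Phi],\qquad \Phi=-\log\frac1N\sum_{j=1}^Ne^{-c_j}.$$
Constant encoders have loss zero.

**Definition 1.** An encoder is *trained* if $L(t)\le0$ and either $t$ is a local minimum in the uniform norm, or $L(t)\le\inf L+N^{-4}$.

Trained encoders always exist.

### 2.3 Bayes optimality and readouts

Passing from $X$ to $T$ raises the Bayes error of any binary function of $\theta$ by at most $\Delta(t)/2$. However, every injective encoder has $\Delta(t)=0$, no matter how irregular it is. We therefore also ask for a simple decoder.

**Definition 2.** A *readout* with $H$ heads and bound $B$ is $F=\operatorname{clip}\circ\tilde F$, where clip is projection onto $[-1,1]$ and
$$\tilde F(y)=\frac1H\sum_{h=1}^H\frac{\sum_{j=1}^Na_{hj}\,e^{y\cdot z_{hj}/\tau}}{\sum_{j=1}^Ne^{y\cdot z_{hj}/\tau}},\qquad |z_{hj}|=1,\quad|a_{hj}|\le B .$$
The $z_{hj}$ are its keys and the $a_{hj}$ its values.

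## 3 Theory

Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Assumption 1.** *The law $\mu$ has no atoms, and $I[X;X']\le I$ for a number $I\ge1$.*

**Assumption 2.** *The temperature satisfies $1\le1/\tau\le\min\{N,\ \sqrt{Id}+\log N\}$.*

Atoms can always be removed by giving the encoder an independent random seed. For $d=128$ and $N=4096$, Assumption 2 allows every $\tau\in[0.051,1]$. Both assumptions are in force below unless stated otherwise. Set
$$\Lambda=\min\{1/\tau,\sqrt{Id},\log N\},\qquad\varepsilon=\sqrt{I/\Lambda}.$$

**Theorem 1 (InfoNCE Posteriors).** *Let $t$ be trained. For every measurable $f$ with $|f|\le1$ there is a readout $F$, with $\lceil\varepsilon^{-4}\rceil$ heads and bound $1/\varepsilon$, such that*
$$\mathbb E\,\big|F(T)-\mathbb E[f(\theta)\mid X]\big|\le C\varepsilon .$$
*The keys may be taken to be embeddings of independent unlabelled views, with the bound holding on average over them. In particular, $\Delta(t)\le C\varepsilon$.*

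**Proof Sketch.** Move each embedding a little along a tangent direction, with a sign $\sigma(x)$ that depends on the view. Averaging the second-order condition over directions gives
$$\mathbb E\big[(\mathbb E[g(X)\mid\theta])^2\big]\le\mathbb E\big[g(X)\,(Ag)(T)\big]+C\varepsilon^2\qquad(|g|\le1),\tag{1}$$
where $Ag$ is the softmax average of $g$ over a random batch. Thus a function that attention cannot see says almost nothing about $\theta$, and duality produces the readout. The dimension term needs a bound on the distance between positive pairs. We obtain it from a differential inequality for entropic transport. Full proofs are in Appendix A.

**Corollary 1 (Uncertainty).** *Let $t$ be trained and $|f|\le1$.*

1. *The conditional laws of $f(\theta)$ given $X$ and given $T$ are at mean Wasserstein-1 distance at most $C\varepsilon$.*
2. *There are readouts $F_1,F_2$ with $\mathbb E|F_2(T)-F_1(T)^2-\operatorname{Var}(f(\theta)\mid X)|\le C\varepsilon$.*
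3. *From $n$ independent examples $(X,f(\theta))$ and unlabelled keys, a convex program returns a readout $\hat F$ with $\mathbb E(\hat F(T)-\mathbb E[f(\theta)\mid X])^2\le C(\varepsilon+\varepsilon^{-1}\sqrt{N/n})$.*

The procedure in part 3 uses neither the prior nor the likelihood. When $\theta$ is the data point before augmentation and $f$ is a known function, it needs no annotation either.

The rate in Theorem 1 cannot be improved.

**Theorem 2 (Optimality).** *For all $I\ge1$ and $\tau,d,N$ satisfying Assumption 2, there are a model satisfying Assumption 1, a label $Y=f(\theta)\in\{\pm1\}$ and a trained encoder such that $T$ is independent of $Y$ and*
$$\mathbb E\,\big|F(T)-\mathbb E[Y\mid X]\big|\ge\min\{1,\varepsilon\}/C\qquad\text{for every measurable }F .$$
*If $\log N\ge\min\{1/\tau,\sqrt{Id}\}$, global minimisers exist and all of them have these properties.*

Together, the two theorems give
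$$\sup_{\text{models}}\ \sup_{t\text{ trained}}\Delta(t)\ \asymp\ \min\Big\{1,\ \sqrt{\tau I}+(I/d)^{1/4}+\sqrt{I/\log N}\Big\}.$$

Finally, we let the encoder be too small to compute a sufficient statistic. Suppose views are real vectors. A *circuit* is built from real constants, the gates $+,-,\times,\div,\exp,\sqrt{\cdot},\max,\operatorname{sign}$, and a gate that returns a fresh uniform random number. Its size is its number of gates. For $s\ge d$, let $L_s$ be the infimum of the loss over encoders of size at most $s$.

**Theorem 3 (Computational Sufficiency).** *Suppose $\varepsilon\le1$, fix an integer $k\ge1$, and put $\gamma=\tau^2\varepsilon^4$. The following holds for all but $C(k+Nd\varepsilon^{-8})I/\gamma$ sizes $s\ge d$. Let $t$ have size at most $s$ and $L(t)\le\min\{0,L_s+\gamma\}$. For every $[-1,1]$-valued circuit $h$ of size at most $k$, there is a readout $F$, with $\lceil\varepsilon^{-8}\rceil$ heads and bound $2\varepsilon^{-2}$, such that*
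$$\mathbb E\big[\big(\mathbb E[h(X)\mid\theta]-\mathbb E[F(T)\mid\theta]\big)^2\big]\le C\varepsilon^2 .$$

A sufficient statistic reproduces the power function of every test. This encoder approximately reproduces that of every small test. To see the consequence for classification, let $h$ predict $+1$ with probability $(1+h)/2$. Its error on a label $Y=f(\theta)$ is $(1-\mathbb E[Yh])/2$. One readout therefore matches $h$ to within $C\varepsilon$ on all labels at once, and the size of that readout does not depend on $k$.

## 4 Toy Model

The model behind Theorem 2 has an integer parameter $K$ and a parameter $r\in(0,1)$. The latent $\theta=(J,Y)$ is uniform on $\{1,\dots,K\}\times\{\pm1\}$. A view $X=(i,b,U)$ consists of a tag $i$, a bit $b\in\{\pm1\}$ and an independent uniform seed $U$.

- With probability $\sqrt r$ the view is *genuine*: $i=J$, and $b$ has conditional mean $Y/2$.
- Otherwise it is a *decoy*: $(i,b)$ is uniform and independent of $\theta$.

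Let $G$ be the event that both views are genuine, so that $\mathbb P(G)=r$. Given $G^c$ the views are independent, and each view has law $\mu$ given either $G$ or $G^c$. Convexity of relative entropy and Bayes' rule give
$$I[X;X']\le r\log(2K),\qquad\mathbb E[Y\mid X]=\tfrac12\sqrt r\,b .\tag{2}$$

The bit helps InfoNCE only when a negative carries the anchor's tag. Once $\log K$ is a large multiple of $\Lambda$ this is too rare to matter, and the bit is discarded. With $r=I/\log(2K)$, the posterior signal lost has size $\sqrt r\asymp\varepsilon$.

## 5 Limitations and Discussion

Our results concern the population loss. The local minima in Theorem 1 are taken in function space, and we do not show that gradient descent finds the encoders of Theorem 3. Both views must have the same conditional law, which excludes image–text training.

The bound is informative only when the shared information is small compared with $\Lambda$. Theorem 2 shows that no distribution-free result can avoid this. Its batch-size term is established for near-minimisers, and its other two terms for exact minimisers. Outside Assumption 2 we have an upper bound (Remark 1), but we do not know the optimal rate. That remark also bounds $\Delta(t)$ at a local minimum by quantities that can be estimated from unlabelled batches.

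## References

J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. ITCS, 2024.

T. Chen, C. Luo and L. Li. Intriguing properties of contrastive losses. NeurIPS, 2021.

G. Conforti and L. Tamanini. A formula for the time derivative of the entropic cost and applications. *J. Funct. Anal.*, 2021.

M. De Llanza Varona, R. Singh and C. L. Buckley. Self-supervised learning encodes uncertainty.

J. Z. HaoChen, C. Wei, A. Gaidon and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

D. D. Johnson, A. El Hanchi and C. J. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. ICLR, 2023.

M. Kirchhof, E. Kasneci and S. J. Oh. Probabilistic contrastive learning recovers the correct aleatoric uncertainty of ambiguous inputs. ICML, 2023.

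J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. NeurIPS, 2021.

Y. Li, Z. Zhang, Y. Ying and D.-X. Zhou. Approximation in contrastive representation learning. arXiv:2610.15388, 2026.

L. Lin and S. Mei. A statistical theory of contrastive learning via approximate sufficient statistics. arXiv:2503.17538, 2025.

A. Luthra, L. Bryant, T. Zhu and T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026.

S. Mei, T. Misiakiewicz, A. Montanari and R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT, 2017.

K. Oko, L. Lin, Y. Cai and S. Mei. A statistical theory of contrastive pre-training and multimodal generative AI. arXiv:2501.04641, 2025.

A. van den Oord, Y. Li and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

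B. Poole, S. Ozair, A. van den Oord, A. Alemi and G. Tucker. On variational bounds of mutual information. ICML, 2019.

C. Tosh, A. Krishnamurthy and D. Hsu. Contrastive learning, multi-view redundancy, and linear models. ALT, 2021.

N. Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.

Z. Wu, Y. Xiong, S. X. Yu and D. Lin. Unsupervised feature learning via non-parametric instance discrimination. CVPR, 2018.

R. S. Zimmermann, Y. Sharma, S. Schneider, M. Bethge and W. Brendel. Contrastive learning inverts the data generating process. ICML, 2021.

## A Appendix

Let $\nu$ be the law of $T$. A *coupling* is a law $\Gamma$ with both marginals $\nu$, and $\mathrm{KL}(\Gamma)$ is its relative entropy with respect to $\nu\otimes\nu$. By data processing, the law of $(T_0,T_1)$ has $\mathrm{KL}\le I$. Square brackets denote integration. Define two laws on pairs of views by
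$$P[\varphi]=\mathbb E\,\varphi(X_0,X_1),\qquad Q[\varphi]=\mathbb E\sum_{j=1}^Nw_j\,\varphi(X_0,X_j).$$
We regard $c$ as a function of two views through $t$. The identity $\Phi=\sum_jw_jc_j+\sum_jw_j\log(Nw_j)$ and Jensen's inequality give
$$0\le\sum_jw_jc_j\le\Phi\le\frac1N\sum_jc_j\le2\beta .\tag{3}$$

### A.1 Information and alignment

Write $\mathbb E_\Gamma$ for a batch with $(T_0,T_1)\sim\Gamma$ and independent negatives. Write $\mathbb E_0$ when $\Gamma=\nu\otimes\nu$.

**Lemma 1 (Batches).** *If $\mathrm{KL}(\Gamma)\le R$ with $R\ge1$, then*
$$\mathbb E_\Gamma\Phi\le\Gamma[c]+R,\qquad\mathbb E_\Gamma w_1\le\frac{CR}{\log N},\qquad|\mathbb E_\Gamma\Phi-\mathbb E_0\Phi|\le\frac{C\beta R}{\log N}.$$

*Proof.* The first inequality is the usual InfoNCE bound (Poole et al., 2019). It follows from the Donsker–Varadhan inequality, since $\mathbb E_0e^{\Phi-c_1}=\mathbb E_0[Nw_1]=1$.

Let $\rho$ be the density of $\Gamma$ with respect to $\nu\otimes\nu$. Since $\Gamma[(\log\rho)_+]\le R+1$, Markov's inequality gives $p:=\Gamma(\rho>\sqrt N)\le4R/\log N$. Hence
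$$\mathbb E_\Gamma w_1\le p+\sqrt N\,\mathbb E_0w_1=p+N^{-1/2}.$$

By symmetry of $\Phi$, we have $\mathbb E_\Gamma\Phi=\mathbb E_0[\bar\rho\,\Phi]$, where $\bar\rho=N^{-1}\sum_j\rho(T_0,T_j)$ has mean one given $T_0$. Split $\rho$ according to whether it exceeds $\sqrt N$. The large part has mean $p$, and the small part has second moment at most $\sqrt N$. The summands are independent given $T_0$, so $\mathbb E_0|\bar\rho-1|\le2p+N^{-1/4}$. Now use (3). □

Applying the first inequality to $(T_0,T_1)$, and using (3),
$$Q[c]-P[c]\le-L(t)\le I.\tag{4}$$

**Lemma 2 (Improving a Coupling).** *If $\mathrm{KL}(\Gamma)\le I$ and $\zeta>0$, there is a coupling $\Gamma^*$ with*
$$\mathrm{KL}(\Gamma^*)\le4I,\qquad\Gamma^*[c]\le e^{-\sqrt{2I/d}}\,\Gamma[c]+\zeta .$$

*Proof.* Suppose first that $\nu$ has finite support. A point mass is trivial, so exclude that case. For $\lambda\ge0$, let $\Gamma_\lambda$ minimise $\lambda\Gamma'[c]+\mathrm{KL}(\Gamma')$ over couplings $\Gamma'$. The minimiser is unique, hence symmetric, and is strictly positive on the product of the supports. By Lagrange multipliers and the implicit function theorem, its density is
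$$\rho_\lambda(y,y')=\exp\big(\phi_\lambda(y)+\phi_\lambda(y')-\lambda c(y,y')\big),$$
with $\phi_\lambda$ smooth in $\lambda$. Put $m(\lambda)=\Gamma_\lambda[c]$, $R(\lambda)=\mathrm{KL}(\Gamma_\lambda)$ and $\xi=\partial_\lambda\log\rho_\lambda$. The marginals are fixed, so under $\Gamma_\lambda$ the function $\xi$ is orthogonal to all functions of $y$ alone or of $y'$ alone. Therefore
$$m'=\Gamma_\lambda[\xi c]=-\Gamma_\lambda[\xi^2],\qquad R'=-\lambda m' .$$

For $\lambda>0$ we have
$$e^{-\lambda c(y,y')}\ \propto\ \int_{\mathbb R^d}e^{-\lambda\beta|y-z|^2}e^{-\lambda\beta|y'-z|^2}\,dz .$$
So under $\Gamma_\lambda$ the points $y,y'$ are i.i.d. given an auxiliary variable $z$. Let $\bar y_z$ and $\Sigma_z$ be their conditional mean and covariance. Given $z$, the function $\xi$ equals $\beta(y-\bar y_z)\cdot(y'-\bar y_z)$ plus functions of a single point, and these two parts are orthogonal. Thus
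$$\mathbb E[\xi^2\mid z]\ge\beta^2\operatorname{tr}\Sigma_z^2\ge\frac{(\beta\operatorname{tr}\Sigma_z)^2}{d}=\frac{\mathbb E[c\mid z]^2}{d}.$$
Averaging gives $-m'\ge m^2/d$. In particular $m$ decreases, $m(\lambda)\le d/\lambda$, and
$$R(\lambda)=\int_0^\lambda-x\,m'(x)\,dx\ge\frac{\lambda^2m(\lambda)^2}{2d}.$$
It follows that
$$(\log m)'=-\frac{R'}{\lambda m}\le-\frac{R'}{\sqrt{2dR}}=-\sqrt{2/d}\;(\sqrt R)' .\tag{5}$$

If $R<4I$ throughout, take $\Gamma^*=\Gamma_\lambda$ with $\lambda\ge d/\zeta$. Otherwise choose $\lambda_1<\lambda_2$ with $R(\lambda_1)=I$ and $R(\lambda_2)=4I$. Optimality of $\Gamma_{\lambda_1}$ gives $m(\lambda_1)\le\Gamma[c]$. Integrating (5) shows that $\Gamma^*=\Gamma_{\lambda_2}$ works.

For general $\nu$, partition the sphere into finitely many small cells and replace each point by a representative of its cell. This does not increase KL. Apply the finite case, and lift the resulting coupling by sampling independently from $\nu$ conditioned on each cell. Lifting preserves KL. Both changes in cost tend to zero with the diameter of the cells. □

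**Lemma 3 (Alignment).** *If $L(t)\le0$, then $P[c]\le C(I+\sqrt{Id})$.*

*Proof.* If $\log N\le\sqrt{Id}$, Assumption 2 gives $P[c]\le2\beta\le4\sqrt{Id}$. Otherwise $\beta\le2\log N$. Apply Lemma 2 to the law of $(T_0,T_1)$ with $\zeta=1$, and put $x=\sqrt{2I/d}$. By $L(t)\le0$ and Lemma 1,
$$P[c]\le\mathbb E\Phi\le\mathbb E_{\Gamma^*}\Phi+CI\le\Gamma^*[c]+CI\le e^{-x}P[c]+CI .$$
Finally, $(1-e^{-x})^{-1}\le1+1/x$. □

### A.2 The second variation

For a bounded function $a$ of a view, define
$$(Aa)(y)=\mathbb E\,\frac{\sum_{j=1}^Na(\tilde X_j)\,e^{\beta y\cdot t(\tilde X_j)}}{\sum_{j=1}^Ne^{\beta y\cdot t(\tilde X_j)}},\qquad\langle g,Aa\rangle=\mathbb E[g(X)(Aa)(T)],$$
where the $\tilde X_j$ are i.i.d. from $\mu$. Then $\langle g,Aa\rangle=Q_0[g\otimes a]$, where $Q_0$ is defined like $Q$ but with a fully independent batch. The density of $Q_0$ with respect to $\mu\otimes\mu$ is at most $N$.

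For a measurable $\sigma$ with values $\pm1$ and a standard basis vector $e$, set
$$v=\sigma\,\big(e-(e\cdot t)\,t\big),\qquad t^{\sigma,e}_\eta=\frac{t+\eta v}{|t+\eta v|},\qquad\kappa(\sigma)=-\frac1{2\beta(d-1)}\sum_e\frac{d^2}{d\eta^2}L(t^{\sigma,e}_\eta)\Big|_{\eta=0}.$$
At a local minimum, $\kappa(\sigma)\le0$.

**Lemma 4 (Curvature).** *Every encoder satisfies*
$$P[\sigma\otimes\sigma]\le\langle\sigma,A\sigma\rangle+\kappa(\sigma)+\delta(t),$$
*where*
$$\delta(t)=\tau\,(Q[c]-P[c])+\frac{2+4Q[c]}{d-1}+2\,\mathbb Ew_1+\frac2N .$$
*If $L(t)\le0$ and $\varepsilon\le1$, then $\delta(t)\le C\varepsilon^2$.*

*Proof.* Write $s_j=T_0\cdot T_j$, $v_j=v(X_j)$ and $\sigma_j=\sigma(X_j)$. The perturbed similarity is $s_j+\eta\alpha_j+\eta^2\omega_j+O(\eta^3)$, with
$$\alpha_j=v_0\cdot T_j+T_0\cdot v_j,\qquad\omega_j=v_0\cdot v_j-\tfrac12s_j(|v_0|^2+|v_j|^2).$$
The coefficient of $\eta^2$ in the loss is
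$$\beta\,\mathbb E\Big[\sum_jw_j\omega_j-\omega_1\Big]+\frac{\beta^2}2\,\mathbb E\Big[\sum_jw_j\alpha_j^2-\Big(\sum_jw_j\alpha_j\Big)^2\Big].$$
Each tangent projection has trace $d-1$, and the product of those at $T_0$ and $T_j$ has trace $d-2+s_j^2$. Summing over $e$ therefore gives
$$\sum_e\omega_j=(d-1)(\sigma_0\sigma_j-s_j)-\sigma_0\sigma_j(1-s_j^2),$$
$$\sum_e\alpha_j^2=\big|\sigma_0(T_j-s_jT_0)+\sigma_j(T_0-s_jT_j)\big|^2\le4(1-s_j^2)\le8\tau c_j .$$
Divide by $\beta(d-1)$ and use $s_j=1-\tau c_j$ to obtain
$$-\kappa(\sigma)\le(Q-P)[\sigma\otimes\sigma]+\tau(Q[c]-P[c])+\frac{2+4Q[c]}{d-1}.$$
Deleting $X_1$ from the batch changes the softmax average of $\sigma$ by at most $2w_1$. Inserting an independent view changes it by at most twice that view's weight, whose mean is $1/N$. Hence $Q[\sigma\otimes\sigma]\le\langle\sigma,A\sigma\rangle+2\mathbb Ew_1+2/N$, which proves the first claim.

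If $\varepsilon\le1$ then $I\le\sqrt{Id}$. By (4) and Lemmas 1 and 3,
$$\delta(t)\le\tau I+C\sqrt{I/d}+CI/\log N\le C\varepsilon^2 .\qquad\square$$

**Lemma 5 (Near-Minima).** *If $\gamma>0$ and $L(t^{\sigma,e}_\eta)\ge L(t)-\gamma$ for all $e$ and $\eta$, then $\kappa(\sigma)\le C\beta\sqrt\gamma$.*

*Proof.* Since $v\perp t$ and $|v|\le1$, the first four derivatives of $t^{\sigma,e}_\eta$ in $\eta$ are bounded by absolute constants. The derivatives of log-sum-exp are joint cumulants under the softmax weights, so they are bounded in terms of uniform norms, independently of $N$. As $\beta\ge1$, the function $\psi(\eta)=L(t^{\sigma,e}_\eta)$ satisfies $|\psi^{(4)}|\le C\beta^4$. Thus
$$-2\gamma\le\psi(\eta)+\psi(-\eta)-2\psi(0)\le\eta^2\psi''(0)+C\beta^4\eta^4 .$$
Taking $\eta^2=\sqrt\gamma/\beta^2$ gives $\psi''(0)\ge-C\beta^2\sqrt\gamma$. Sum over $e$. □

### A.3 Posterior readouts

*Proof of Theorem 1.* We may assume $\varepsilon\le1$, since otherwise $F=0$ works. A trained encoder has $\kappa(\sigma)\le C\beta N^{-2}\le C\tau\le C\varepsilon^2$ for every $\sigma$, by local minimality or by Lemma 5. Conditional independence of the views gives
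$$P[g\otimes g]=\mathbb E\big[(\mathbb E[g(X)\mid\theta])^2\big].$$
Lemma 4 therefore proves (1) for functions with values $\pm1$.

Now let $|g|\le1$. Take increasing finite partitions that generate the Borel sets. Since $\mu$ has no atoms, there is a $\pm1$-valued $\sigma_n$ with the same integral as $g$ on each cell of the $n$th partition. Then $\sigma_n\to g$ weakly in $L^2(\mu)$. The left side of (1) is weakly lower semicontinuous. The right side converges, because an integral operator with bounded kernel is compact. So (1) holds for $g$.

Put $u(X)=\mathbb E[f(\theta)\mid X]$. The functions $(Aa)\circ t$ with $|a|\le B$ form a convex subset of $L^1(\mu)$. By Hahn–Banach,
$$\inf_{|a|\le B}\mathbb E|u(X)-(Aa)(T)|=\sup_{|g|\le1}\Big(\mathbb E[gu]-\sup_{|a|\le B}\langle g,Aa\rangle\Big).$$
Fix $g$ and let $q=\max\{0,\langle g,Ag\rangle\}$. The choices $a=0$ and $a=Bg$ show that the inner supremum is at least $Bq$. By Cauchy–Schwarz and (1),
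$$\mathbb E[gu]=\mathbb E\big[f(\theta)\,\mathbb E[g(X)\mid\theta]\big]\le\sqrt q+C\varepsilon .$$
Since $\sqrt q-Bq\le1/(4B)$, the infimum is at most $C\varepsilon+1/(4B)$. Take $B=1/\varepsilon$, and choose $a$ within $\varepsilon$ of the infimum.

Draw independent views $\tilde X_{hj}$, and use keys $t(\tilde X_{hj})$ and values $a(\tilde X_{hj})$. At each $y$ the heads are independent, are bounded by $B$, and have mean $(Aa)(y)$. So
$$\mathbb E|\tilde F(y)-(Aa)(y)|\le B/\sqrt H .\tag{6}$$
With $H=\lceil\varepsilon^{-4}\rceil$ we get $\mathbb E|\tilde F(T)-u|\le C\varepsilon$. Clipping cannot increase this error. Finally, $\mathbb E|u-\mathbb E[u\mid T]|\le2\,\mathbb E|u-F(T)|$, which bounds $\Delta(t)$. □

**Remark 1.** At any local minimum the same proof works with $\delta(t)$ in place of $C\varepsilon^2$. Letting $B\to\infty$ gives
$$\Delta(t)\le2\sqrt{\delta(t)}.$$
This needs only that $\mu$ has no atoms, and $\delta(t)$ is an average over unlabelled batches. Under Assumption 1 alone, for every $\tau\le1$, the bound $Q[c]\le2\beta$ gives $\delta(t)\le C(\tau I+1/(\tau d)+I/\log N)$.

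*Proof of Corollary 1.* The Wasserstein-1 distance is the integral of the absolute difference of distribution functions. Part 1 follows by applying the bound on $\Delta(t)$ to $\mathbf 1\{f\le z\}$ and integrating over $z\in[-1,1]$. For part 2, apply Theorem 1 to $f$ and $f^2$.

For part 3, sample the keys as above and let $\Psi(z)=\int_0^z\operatorname{clip}(x)\,dx$. Minimise the empirical mean of $\Psi(\tilde F(T))-f(\theta)\tilde F(T)$ over values bounded by $B=1/\varepsilon$. This program is convex. Up to an additive constant, its population objective is the mean of $\int_u^{\tilde F(T)}(\operatorname{clip}(x)-u)\,dx$. That integral lies between $\frac12(F(T)-u)^2$ and $2|\tilde F(T)-u|$, so its smallest mean is at most $C\varepsilon$ on average over the keys.

The loss is 2-Lipschitz in $\tilde F$. One head, with softmax weights $w_j(T)$, has Rademacher complexity at most $B\sum_j(\mathbb Ew_j(T)^2/n)^{1/2}\le B\sqrt{N/n}$. The same bound holds for an average of heads. Symmetrisation and contraction finish the proof. □

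### A.4 Bounded encoders

*Proof of Theorem 3.* Append to each view a sequence of independent seeds that feed the random gates. This changes neither the posterior nor $I[X;X']$.

Let $m=\lceil C(k+Nd\varepsilon^{-8})\rceil$ with $C$ large. Call $s$ exceptional if $L_{s+m}<L_s-\gamma$. The sequence $L_s$ is nonincreasing and lies in $[-I,0]$. Each residue class modulo $m$ therefore contains at most $I/\gamma$ exceptional sizes. Fix a size that is not exceptional, and let $t$ and $h$ be as in the statement.

The map $F\mapsto\operatorname{clip}\big(\varepsilon^{-2}A(h-F\circ t)\big)$ is continuous on the continuous functions from the sphere to $[-1,1]$, and its image is uniformly Lipschitz. By Schauder's theorem it has a fixed point $F_0$. Put $g_0=(h-F_0\circ t)/2$, so that $|g_0|\le1$.

If $(Ag_0)(T)>\varepsilon^2/2$, then $F_0(T)=1$ and $g_0(X)\le0$. If $(Ag_0)(T)<-\varepsilon^2/2$, then $F_0(T)=-1$ and $g_0(X)\ge0$. Hence $g_0(X)(Ag_0)(T)\le\varepsilon^2/2$ everywhere.

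Sample a readout $F$ with $\lceil\varepsilon^{-8}\rceil$ heads from the value function $2\varepsilon^{-2}g_0$, and put $g=(h-F\circ t)/2$. By (6), the mean of $|g(x)-g_0(x)|$ over the sampling is at most $\varepsilon^2$ for each $x$. Integrating against both marginals of $Q_0$, we find a realisation with $\langle g,Ag\rangle\le3\varepsilon^2$. Fix it.

Let $\sigma=\operatorname{sign}(g-U)$, where $U$ is uniform on $[-1,1]$ and is used by neither $t$ nor $h$. Then $P[\sigma\otimes\sigma]=P[g\otimes g]$ and $\langle\sigma,A\sigma\rangle=\langle g,Ag\rangle$. Each $t^{\sigma,e}_\eta$ is a circuit of size at most $s+m$, so its loss is at least $L_{s+m}\ge L(t)-2\gamma$. Lemma 5 gives $\kappa(\sigma)\le C\varepsilon^2$. Lemma 4 then gives $P[g\otimes g]\le C\varepsilon^2$, which is the claim. □

### A.5 Minimisers in the toy model

Because of the seed, encoders realise every choice of laws $\nu_{i,b}$ for $T$ given $(i,b)$. The loss is weakly continuous in these laws, so a global minimiser $t$ exists. Put
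$$\nu_i=\tfrac12(\nu_{i,+}+\nu_{i,-}),\qquad V=\frac1K\sum_i(\nu_i\otimes\nu_i)[c],\qquad D=\max_{y,y'\in\operatorname{supp}\nu}c(y,y').$$
If $V=0$, then $T$ is a function of the tag alone.

**Lemma 6 (Collapsing Tags).** *Let $w_*=1/(1+(N-1)e^{-D})$. Some encoder $\tilde t$ depending only on the tag satisfies*
$$L(\tilde t)-L(t)\le(N-1)\,w_*V\Big(\frac1K-\frac34re^{-D}\Big).$$

*Proof.* Let $\tilde t$ send tag $i$ to $y_i$, where the $y_i\sim\nu_i$ are independent. We bound the mean of $L(\tilde t)$ over the $y_i$.

Start with a batch encoded by $t$, with tags $i_0,\dots,i_N$. Give the embedding $T_0$ to every member with tag $i_0$. For each other tag present, pick one of its members uniformly and copy that embedding to the rest. Given the tags, the chosen embeddings are independent with laws $\nu_i$. So the new batch is distributed as a batch encoded by the random $\tilde t$.

Let $\mathcal S=\{j\ge1:i_j=i_0\}$ and $Z=\sum_{j\ge1,\,j\notin\mathcal S}e^{-c_j}$. Given the old batch, the new softmax denominator has mean $|\mathcal S|+Z$. The new cost $c_1$ is zero when $1\in\mathcal S$, and has unchanged mean otherwise. By concavity of the logarithm,
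$$\mathbb EL(\tilde t)-L(t)\le\mathbb E\Big[-c_1\mathbf 1\{1\in\mathcal S\}+\log\frac{|\mathcal S|+Z}{\sum_{j\in\mathcal S}e^{-c_j}+Z}\Big].$$
By convexity of log-sum-exp, the logarithm is at most $\sum_{j\in\mathcal S}c_j/(|\mathcal S|+Z)\le w_*\sum_{j\in\mathcal S}c_j$.

For $j\ge2$ we have $\mathbb E[c_j\mathbf 1\{j\in\mathcal S\}]=V/K$. Given $G$ and $X_0$, the positive's bit takes each value with probability at least $3/8$. The conditional law of $T_1$ is then at least $\frac34\nu_{i_0}$, so $\mathbb E[c_1\mathbf 1\{1\in\mathcal S\}]\ge\frac34rV$. Altogether,
$$\mathbb EL(\tilde t)-L(t)\le-(1-w_*)\tfrac34rV+w_*(N-1)V/K .$$
Now use $1-w_*=(N-1)e^{-D}w_*$. □

**Lemma 7 (No Outliers).** *If $r\le1/40$ and $N\ge4$, every global minimiser has $D\le C(P[c]+1)$.*

*Proof.* Let $\bar c(y)=\int c(y,\cdot)\,d\nu$. Let $M$ be its maximum on $\operatorname{supp}\nu$, and let $c_*=\int\bar c\,d\nu$. Then $c_*\le P[c]/(1-r)$. Averaging $c(y,y')\le2c(y,z)+2c(z,y')$ over $z\sim\nu$ gives $D\le4M$. We may assume $M>0$, so that $W=\{\bar c>0.9M\}$ has $\nu(W)>0$.

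Modify the encoder as follows: whenever its output lies in $W$, replace it with probability $\eta$ by an independent $T^*\sim\nu$. The derivative of the loss at $\eta=0$ is nonnegative. Let $\ell=c_1-\Phi$, and let $\ell^{(j)}$ be its value when $T_j$ is replaced by $T^*$. Dividing the derivative by $\nu(W)$ gives
$$0\le\sum_{j=0}^N\mathbb E\big[\ell^{(j)}-\ell\mid T_j\in W\big].\tag{7}$$
We bound three contributions, using that each $T_j$ is independent of $G$.

*The term $c_1$.* Each of $j=0,1$ contributes at most $(1-r)(c_*-0.9M)+rM$. Together they contribute at most $2c_*-1.8M+3.8rM$.

*The term $-\Phi$ for $j=0$.* By (3), the contribution is at most $\mathbb E[\Phi\mid T_0\in W]\le M+rD\le M+4rM$.

*The term $-\Phi$ for $j\ge1$.* Given $T_0=y$, let $S_n$ be a sum of $n$ independent copies of $e^{-c(y,T^*)}$, and put $\phi(n)=\mathbb E\log S_n$. The increments of $\phi$ decrease, and $\log n-\bar c(y)\le\phi(n)\le\log n$. There are at least $N/4$ increments between $\lfloor N/2\rfloor$ and $N-1$, so
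$$\phi(N-1)-\phi(N-2)\le4(1+\bar c(y))/N .$$
Replacing $T_j$ raises $-\Phi$ by at most $\log(1+e^{-c(T_0,T^*)}/S)$, where $S$ is the sum of $e^{-c_k}$ over $N-2$ negatives other than $j$. Given $T_0$ and $T_j$, this has mean $\phi(N-1)-\phi(N-2)$. Also $\mathbb E[\bar c(T_0)\mid T_j\in W]\le c_*+rM$. These $N$ terms therefore contribute at most $4(1+c_*+rM)$.

Inequality (7) now gives $(0.8-11.8r)M\le6c_*+4$. Hence $M\le12c_*+8$. □

*Proof of Theorem 2.* Let $C_1\ge40$ be a large absolute constant, and take
$$K=\big\lceil\exp(C_1\max\{\Lambda,I\})\big\rceil,\qquad r=I/\log(2K).$$
Then $r\le1/40$ and $\sqrt r\ge\min\{1,\varepsilon\}/C$. Assumption 1 holds by (2).

The tag is independent of $Y$, and it is also independent of $b$. By (2), every encoder that depends only on the tag satisfies $\mathbb E|F(T)-\mathbb E[Y\mid X]|\ge\sqrt r/2$ for all $F$. It remains to find trained encoders of this kind. Let $t$ be any global minimiser, so that $L(t)\le0$.

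Suppose first that $\Lambda=\min\{\beta,\sqrt{Id}\}$. If $\Lambda=\beta$, then $D\le2\Lambda$. If $\Lambda=\sqrt{Id}$, then $\log N\ge\sqrt2$, so $N\ge4$, and Lemmas 3 and 7 give $D\le C\max\{\Lambda,I\}$ with $C$ independent of $C_1$. For $C_1$ large enough, both cases give $e^D\le\sqrt K$. Therefore
$$\frac34re^{-D}\ge\frac{3}{4\sqrt K\log(2K)}>\frac1K .$$
Lemma 6 and the minimality of $t$ force $V=0$. So every global minimiser depends only on the tag.

In the remaining case $\Lambda=\log N$, and so $K\ge N^{40}$. Since $V\le2\beta\le2N$, Lemma 6 gives an encoder $\tilde t$, depending only on the tag, with
$$L(\tilde t)\le\inf L+2N^2/K\le\inf L+N^{-4}.$$
Whichever of $\tilde t$ and a constant encoder has the smaller loss is trained and depends only on the tag. □
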